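# Sharp error bounds for monotone linear-quadratic equilibrium problems involving DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized equilibrium problem (GEP) of Dinh, Strodiot and Nguyen on a polytope in $\mathbb R^n$, with an affine monotone operator and a DC function $\Psi$. For solvable problems we determine how far an $\epsilon$-solution can lie from the solution set. If $\Psi$ is piecewise linear-quadratic, this distance is $O(\epsilon^{1/N})$ with $N=2^{\lceil n/2\rceil}$. If $\Psi$ is quadratic and $n\ne1,3$, one can take $N=2^{\lfloor n/2\rfloor}$. These exponents are best possible in every dimension. For even $n\ge4$ we also construct unsolvable monotone problems with small rational data whose dual value is negative but doubly exponentially close to zero. Without monotonicity, a quadratic $\Psi$ can force $N\ge 2^{n-2}$, and deciding solvability is hard for the existential theory of the reals.

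**Keywords** Equilibrium problems · DC functions · Gap functions · Error bounds · Variational inequalities

**Mathematics Subject Classification** 90C33 · 90C26 · 90C31 · 49N15

## 1 Introduction

This paper is concerned with the problem

$$(GEP)\quad\begin{cases}\text{Find } x\in K \text{ such that}\\ \langle F(x),y-x\rangle+\Psi(y)\ge\Psi(x)\ \text{ for all } y\in K,\end{cases}$$

under the following standing assumptions:

(a) $K\subset\mathbb R^n$ is a nonempty polytope;

(b) $F(x)=Ax+b$ is affine;

(c) $\Psi=g-h$, where $g,h:\mathbb R^n\to\mathbb R$ are convex and piecewise linear-quadratic.

A continuous function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. Every quadratic polynomial $\Psi$ satisfies (c). The operator $F$ is *monotone* if $\langle Ax,x\rangle\ge0$ for all $x$.

This is the linear-quadratic case of the model of Dinh, Strodiot and Nguyen [2], one of whose motivations is the Nash–Cournot model with concave costs [8]. They associate with (GEP) a dual problem (DGEP) and a gap function. Their closedness condition holds here, because $g$ and $\langle F(x),\cdot-x\rangle$ are finite and continuous. Hence, by [2, Corollary 3.5 and Theorem 4.1], the gap function and the dual value are

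$$\gamma(x)=\max_{y\in K}\{\langle F(x),x-y\rangle+\Psi(x)-\Psi(y)\},\qquad \nu(DGEP)=-\min_{x\in K}\gamma(x).\tag{1}$$

The solution set is $S=\{x\in K\mid\gamma(x)=0\}$, and $x\in K$ is an $\epsilon$-solution in the sense of [2] exactly when $\gamma(x)\le\epsilon$.

Theorems 4.5 and 5.1 of [2] relate the dual value to $\epsilon$-solutions and the zeros of $\gamma$ to solutions. Both are qualitative. We determine how far they can be made quantitative, by finding the least $N$ for which every solvable monotone problem in $\mathbb R^n$ admits a constant $\kappa$ with

$$d(x,S)^N\le\kappa\,\gamma(x)\quad\text{for all }x\in K.\tag{2}$$

If $F$ is constant, or if $\Psi$ is convex or concave, then $N=2$ works by a theorem of Luo and Sturm [7] (see Remark 4.1). In general the answer is $M_n$ for PLQ functions $\Psi$ and $N_n$ for quadratic ones, where

$$M_n=2^{\lceil n/2\rceil},\qquad N_n=\begin{cases}2^{\lceil n/2\rceil}&\text{if } n\in\{1,3\},\\ 2^{\lfloor n/2\rfloor}&\text{otherwise.}\end{cases}$$

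Explicit exponents are known for parametric polynomial systems (Li, Mordukhovich, Nghia and Pham [6]) and for regularized gap functions of polynomial variational inequalities (Dinh and Pham [1]). They come from general Łojasiewicz inequalities and depend on the number of constraints as well as on $n$. Closer to our method is the bound of Wang and Pang [12] for convex quadratic inequalities. Recently Yi, Li and Pong [13] obtained the order $2^{\min\{m,n\}}$ for $m$ such inequalities in $n$ variables. Neither result applies directly to $\gamma$, which need not be convex. We use their kind of reduction, and show that monotonicity confines it to about half of the dimensions. To our knowledge, the optimal exponents for (GEP) were not known.

Section 2 collects the tools. Section 3 treats conjugates of nonconvex PLQ functions, and Sect. 4 proves (2). In Sect. 5 we show that $M_n$ and $N_n$ cannot be lowered, and we construct unsolvable problems with a very small dual value. Section 6 describes what happens without monotonicity.

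## 2 Preliminaries

We write $d(x,Z)$ for the Euclidean distance from $x$ to $Z$, $e_i$ for the unit vectors, and $t^\pm=\max\{0,\pm t\}$. The letter $\kappa$ denotes a positive constant that depends on the data and may change from line to line. We need two known results.

**Lemma 2.1** (Hoffman [4]) *Let $Z$ be a polyhedron and $B$ a matrix. There is $\kappa$ such that, whenever $Z_\beta=\{z\in Z\mid Bz\le\beta\}$ is nonempty, $d(z,Z_\beta)\le\kappa\|(Bz-\beta)^+\|$ for all $z\in Z$.*

**Lemma 2.2** (Luo and Sturm [7]) *Let $P$ be a polytope and $q$ a quadratic polynomial with a zero in $P$. Then $d(x,P\cap q^{-1}(0))^2\le\kappa|q(x)|$ for all $x\in P$.*

If a quadratic form $q$ is nonnegative on a polyhedral cone $C$, then its zero set in $C$ is a finite union of polyhedral cones. Indeed, it is the union of the cones $\{x\in G\mid\nabla q(x)\perp G\}$ over the faces $G$ of $C$.

**Definition 2.1** (*Order*) Let $Z$ be a polyhedral cone. Let $\theta$ be Lipschitz near $0$, with $\theta(0)=0$ and $\theta\ge0$ on $Z$ near $0$. We say that $\theta$ *has order* $N\ge1$ on $Z$ if

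$$d(z,Z\cap\theta^{-1}(0))^N\le\kappa\,\theta(z)\quad\text{for all }z\in Z\text{ near }0.$$

Order $N$ implies every larger order. A zero nearest to $z$ has norm at most $2\|z\|$, so only the values of $\theta$ near $0$ matter.

**Lemma 2.3** *Let $Z_1,\dots,Z_s\subset Z$ be polyhedral cones, on each of which $\theta$ has order $N$. If $a\ge1$ and $d(z,\bigcup_iZ_i)^a\le\kappa\theta(z)$ for $z\in Z$ near $0$, then $\theta$ has order $aN$ on $Z$.*

*Proof* Let $z'$ be a point of $\bigcup_iZ_i$ nearest to $z$. Then $\|z'\|\le2\|z\|$ and $\theta(z')\le\theta(z)+\kappa\|z-z'\|\le\kappa\theta(z)^{1/a}$. So the distance from $z$ to the zeros of $\theta$ in $Z$ is at most $\|z-z'\|+\kappa\theta(z')^{1/N}\le\kappa\theta(z)^{1/(aN)}$. □

## 3 Error bounds for conjugates of nonconvex PLQ functions

In this section $0\in K$, and $\varphi$ is a PLQ function with $\varphi(0)=0$ and $\varphi\ge0$ on $K$. We study

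$$\omega(z)=(\varphi+\delta_K)^*(-z)=\max_{y\in K}\{-\langle z,y\rangle-\varphi(y)\},\tag{3}$$

where $\delta_K$ is the indicator function of $K$. The function $\omega$ is Lipschitz and nonnegative, and $\omega(0)=0$.

We begin with a conic version of the reduction in [12, 13], and include the proof because its individual steps are needed later. Let $J$ be a finite set. For $j\in J$, let $y_j\in\mathbb R^n$ and let $\Pi_j$ be symmetric positive semidefinite. Put

$$\theta_j(z)=\tfrac12\langle\Pi_jz,z\rangle-\langle y_j,z\rangle,\qquad\theta(z)=\max\{0,\max_{j\in J}\theta_j(z)\}.\tag{4}$$

With a polyhedral cone $Z$ we associate

$$\begin{aligned}Z'&=\{z\in Z\mid\langle y_j,z\rangle\ge0\text{ for all }j\in J\},\\ J(Z)&=\{j\in J\mid y_j\perp Z'\},\\ Z''&=\{z\in Z'\mid\Pi_jz=0\text{ for all }j\in J(Z)\}.\end{aligned}$$

**Lemma 3.1** *The following statements hold:*

(i) *$d(z,Z')\le\kappa\theta(z)$ on $Z$, and $d(z,Z'')^2\le\kappa\theta(z)$ on $Z'$;*

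(ii) *if $Z''=Z'$, then $\theta$ has order $1$ on $Z'$;*

(iii) *$\theta$ has order $2^{\dim Z}$ on $Z$.*

*Proof* (i) We always have $-\langle y_j,z\rangle\le\theta(z)$. For $z\in Z'$ and $j\in J(Z)$ we also have $\|\Pi_jz\|^2\le2\|\Pi_j\|\theta(z)$. Apply Lemma 2.1.

(ii) For $j\in J(Z)$, the function $\theta_j$ vanishes on $Z'$. For $j\notin J(Z)$, the form $\langle y_j,\cdot\rangle$ is positive on the relative interior of $Z'$. So there are $\eta>0$ and a small relative interior point $z^0$ with $\theta_j(z^0)\le-\eta$ for all $j\notin J(Z)$. Given $z\in Z'$, let $\lambda=\theta(z)/(\theta(z)+\eta)$. By convexity, $(1-\lambda)z+\lambda z^0$ is a zero of $\theta$. Its distance from $z$ is at most $\theta(z)\|z-z^0\|/\eta$.

(iii) Use induction on $\dim Z$. If $Z''=Z'$, which is the case when $\dim Z=0$, apply (i), (ii) and Lemma 2.3. Otherwise $\dim Z''<\dim Z$, and the claim follows from (i), Lemma 2.3 and the induction hypothesis. □

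**Lemma 3.2** (Local form of $\omega$) *The space $\mathbb R^n$ is a finite union of polyhedral cones $R$ with the following property. On $R$ near $0$, the function $\omega$ coincides with a function (4) such that*

$$y_j-\Pi_jz\in K\quad\text{for all }j\in J\text{ and all }z\in R\text{ near }0.\tag{5}$$

*In particular, $y_j\in K$.*

*Proof* Write $K$ as a finite union of polytopes on each of which $\varphi$ is quadratic. Call a face $G$ of one of these polytopes *regular* if $\varphi$ is strictly convex on $G$. Vertices are regular.

For a regular face $G$, let $\varphi_G$ be the quadratic extension of $\varphi|_G$ to the affine hull of $G$, and let $y_G$ be its minimizer. The minimizer of $\varphi_G+\langle z,\cdot\rangle$ on this affine hull is $y_G-\Pi_Gz$, with $\Pi_G$ symmetric positive semidefinite. Let $R_G$ be the polyhedron $\{z\mid y_G-\Pi_Gz\in G\}$. We claim that

$$\omega(z)=\max_{G:\ z\in R_G}\left\{\tfrac12\langle\Pi_Gz,z\rangle-\langle y_G,z\rangle-\varphi_G(y_G)\right\}.\tag{6}$$

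Each term is the value in (3) of the feasible point $y_G-\Pi_Gz$, which gives one inequality. For the other, choose a face $G$ of least dimension that contains a maximizer in (3). This maximizer is relatively interior to $G$, so $\varphi_G$ is convex. If it were not strictly convex, a line of maximizers would reach a smaller face. So $G$ is regular, and (6) follows.

Near $z=0$, the faces with $0\notin R_G$ do not occur in (6). If $0\in R_G$, then $y_G\in G$ and $\varphi_G(y_G)\ge0$. When this inequality is strict, the corresponding term is negative near $0$ and can be omitted, since $\omega\ge0$.

Each remaining $R_G$ agrees near $0$ with a polyhedral cone $R_G^0$. Consider the arrangement of all hyperplanes used to describe these cones. Let $R$ be one of its closed $n$-dimensional cells, and let $J=\{G\mid R\subset R_G^0\}$. An interior point of $R$ lies in $R_G^0$ exactly when $G\in J$. Thus $\omega$ has the form (4) on the interior of $R$ near $0$, and by continuity on $R$ near $0$. Property (5) follows from the definition of $R_G$. □

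Part (ii) of the next proposition is responsible for the difference between $M_n$ and $N_n$.

**Proposition 3.1** *Let $Z$ be a polyhedral cone of dimension $k$.*

(i) *The function $\omega$ has order $2^k$ on $Z$.*

(ii) *Suppose that $k\ge2$ and that $\varphi(y)=\langle c,y\rangle+q(y)$ on $K$, where $q$ is a quadratic form. Suppose also that $c\in\operatorname{span}Z$ and*

$$\langle z,y\rangle\ge0\quad\text{for all }z\in Z\text{ and all }y\in K\text{ with }\langle c,y\rangle=0.\tag{7}$$

*Then $\omega$ has order $2^{k-1}$ on $Z$.*

*Proof* By Lemma 2.3 it suffices to treat each cone $Z\cap R$, with $R$ as in Lemma 3.2. Then (i) follows from Lemma 3.1(iii).

For (ii), let $L=\operatorname{span}Z$. We keep $L$ and $k$ fixed and write $Z$ for $Z\cap R$. Lemmas 3.1 and 2.3 give the conclusion if $\dim Z'<k$, if $Z''=Z'$, or if $\dim Z''\le k-2$. So we may assume that $Z'$ spans $L$ and that $H=\operatorname{span}Z''$ is a hyperplane of $L$.

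Choose $j\in J(Z)$ such that $\Pi_j$ does not vanish on $L$. Since it vanishes on $H$, there is a linear form $\ell$ on $L$ with kernel $H$ such that

$$\langle\Pi_jz,\tilde z\rangle=\ell(z)\ell(\tilde z)\quad\text{for }z,\tilde z\in L.$$

For small $z\in Z'$, the point $y(z)=y_j-\Pi_jz$ belongs to $K$ by (5). As $y_j\perp L$ and $c\in L$,

$$\langle c,y(z)\rangle=-\ell(c)\ell(z),\qquad\langle z,y(z)\rangle=-\ell(z)^2.\tag{8}$$

If $\ell(c)=0$, then (7) and (8) give $\ell=0$ on $Z'$, which is impossible. After changing the sign of $\ell$ if necessary, we have $\ell(c)<0$. Since $0$ minimizes $\varphi$ over $K$, the form $\langle c,\cdot\rangle$ is nonnegative on $K$. Hence (8) shows that $\ell\ge0$ on $Z'$.

Now let $i\in J$ satisfy $y_i\perp H$, so that $\langle y_i,\cdot\rangle=\alpha\ell$ on $L$ for some real $\alpha$. The definition of $Z'$ gives $\alpha\ge0$. On the other hand, $0\le\langle c,y_i\rangle=\alpha\ell(c)$ gives $\alpha\le0$. Thus $i\in J(Z)$.

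This shows that $J(Z'')=J(Z)$, and therefore $(Z'')''=(Z'')'=Z''$. By Lemma 3.1(ii), $\omega$ has order $1$ on $Z''$. By Lemmas 3.1(i) and 2.3, it has order $2\le2^{k-1}$ on $Z$. □

## 4 Error bounds for (GEP)

We now apply Proposition 3.1 to the gap function. Monotonicity enters through an orthogonality relation that limits the dimension of the cones involved.

**Theorem 4.1** (Error bound) *Assume (a)–(c), that $F$ is monotone, and that $S\ne\emptyset$. Then (2) holds with $N=M_n$. If $\Psi$ is quadratic, it holds with $N=N_n$. In either case, every $\epsilon$-solution lies within distance $(\kappa\epsilon)^{1/N}$ of $S$.*

*Proof* Since $\gamma$ is continuous and $K$ is compact, it suffices to prove (2) near each solution. Translate this solution to $0$ and put $\varphi(y)=\langle F(0),y\rangle+\Psi(y)-\Psi(0)$. Then $\varphi\ge0$ on $K$ and

$$\gamma(x)=\langle Ax,x\rangle+\varphi(x)+\omega(Ax).\tag{9}$$

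All three terms are nonnegative on $K$.

Near $0$, the set $K$ is a finite union of polytopes that contain $0$ and on which $\varphi$ is quadratic. Let $K_0$ be one of them, with $K_0=K$ if $\Psi$ is quadratic. On $K_0$, write $\varphi(y)=\langle c,y\rangle+q(y)$ with $q$ a quadratic form. Let $T$ be the cone generated by $K_0$, which agrees with $K_0$ near $0$. It is enough to show that $\gamma$ has order $N$ on $T$. Define

$$C=\{y\in T\mid\langle c,y\rangle=0\},\qquad Y=\{y\in C\mid q(y)=0\},\qquad\psi(x)=\langle Ax,x\rangle+q(x).$$

We have $\langle c,\cdot\rangle\ge0$ on $T$ and $\psi\ge q\ge0$ on $C$. Moreover, $\gamma(x)=\psi(x)+\omega(Ax)$ for $x\in C$ near $0$.

*Step 1: a linear estimate.* Let

$$D=\{x\in C\mid\langle Ax,y\rangle\ge0\text{ for all }y\in Y\}.$$

The set $Y$ is a finite union of polyhedral cones, so $D$ is a polyhedral cone. Choose finitely many generators $y\in K_0$ of these cones. They satisfy $\varphi(y)=0$, so $-\langle Ax,y\rangle\le\omega(Ax)\le\gamma(x)$ for $x\in K$. For $x\in T$ near $0$ we have $2x\in K_0$, and hence

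$$0\le2\langle c,x\rangle=4\varphi(x)-\varphi(2x)\le4\gamma(x).$$

Lemma 2.1 gives

$$d(x,D)\le\kappa\gamma(x)\quad\text{for }x\in T\text{ near }0.\tag{10}$$

*Step 2: a square-root estimate.* Let

$$W=\{x\in C\mid\psi(x)=0\text{ and }\langle Ax,y\rangle\ge0\text{ for all }y\in C\}.$$

This set lies in $D\cap Y$. It is a finite union of polyhedral cones, which we call its *pieces*.

Let $x\in D$ be near $0$, and let $y\in K_0$ be one of finitely many generators of $C$. Testing (3) with $sy$ gives $-\langle Ax,y\rangle\le\gamma(x)/s+s\,q(y)$ for $0<s\le1$. Take $s=\gamma(x)^{1/2}$, or let $s\downarrow0$ if $\gamma(x)=0$. We obtain

$$-\langle Ax,y\rangle\le\kappa\gamma(x)^{1/2}.\tag{11}$$

By Lemma 2.2 applied to $\psi$ on $C\cap[-1,1]^n$, there is a zero $x'\in C$ of $\psi$ with $\|x-x'\|\le\kappa\gamma(x)^{1/2}$. Then (11) also holds with $Ax'$ in place of $Ax$, for a larger $\kappa$. The point $x'$ lies in one of the finitely many polyhedral cones that make up $C\cap\psi^{-1}(0)$. Applying Lemma 2.1 in that cone yields

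$$d(x,W)^2\le\kappa\gamma(x)\quad\text{for }x\in D\text{ near }0.\tag{12}$$

*Step 3: orthogonality.* Let $p\in W$ and $x\in D$. From $\psi(p)=0$ we get $\langle Ap,p\rangle=0$, so $(A+A^{\top})p=0$ by monotonicity. Therefore $\langle Ap,x\rangle+\langle Ax,p\rangle=0$. The first term is nonnegative because $p\in W$ and $x\in C$. The second is nonnegative because $x\in D$ and $p\in Y$. So both vanish. With $V=\operatorname{span}D$, every piece $P$ of $W$ thus satisfies

$$A(P)\subset V^\perp,\qquad\dim A(P)\le\min\{\dim P,\ n-\dim V\}.\tag{13}$$

*Step 4: passing from $\omega$ to $\gamma$.* Let $P\subset C$ be any polyhedral cone on which $\psi=0$. We claim that if $\omega$ has order $N'$ on $A(P)$, then $\gamma$ has order $N'$ on $P$. Given $x\in P$ near $0$, there is a zero $z\in A(P)$ of $\omega$ with $\|Ax-z\|^{N'}\le\kappa\gamma(x)$. Lemma 2.1 provides $x'\in P$ with $Ax'=z$ and $\|x-x'\|\le\kappa\|Ax-z\|$. This point is near $0$ and satisfies $\gamma(x')=0$, which proves the claim.

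*Step 5: counting dimensions.* Suppose first that some piece of $W$ spans $V$. Then $\psi$ vanishes on $V$, and (13) gives $\dim A(D)\le\lfloor n/2\rfloor$. By Proposition 3.1(i) and Step 4, $\gamma$ has order $2^{\lfloor n/2\rfloor}$ on $D$. By (10) and Lemma 2.3, it has the same order on $T$. This suffices for both assertions.

Otherwise every piece $P$ has $\dim P\le\dim V-1$, and (13) gives $2\dim A(P)\le n-1$. So $\gamma$ has order $2^{\lfloor(n-1)/2\rfloor}$ on every piece. By (12), (10) and Lemma 2.3, it has order $2\cdot2^{\lfloor(n-1)/2\rfloor}=M_n$ on $T$. This proves the first assertion, and also the second when $n$ is even or $n\le3$.

It remains to improve this last estimate when $\Psi$ is quadratic and $n=2m+1$ with $m\ge2$. On pieces with $\dim A(P)<m$, the function $\gamma$ has order $2^{m-1}$. Suppose that $\dim A(P)=m$. Then $\dim V\ge\dim P+1\ge m+1$, so (13) forces $\operatorname{span}A(P)=V^\perp$. This subspace contains $c$, because $D\subset C$. Condition (7) holds for $Z=A(P)$ by the definition of $W$, since $K_0=K$. Proposition 3.1(ii) and Step 4 again give order $2^{m-1}$ on $P$. Hence $\gamma$ has order $2^m=N_n$ on $T$. □

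*Remark 4.1* If $A=0$, or if $\Psi$ is convex or concave, then $\gamma$ is itself PLQ. In the convex case this follows from the fact that the conjugate of a convex PLQ function is PLQ [9, Theorem 11.14]. In the concave case the maximum in (1) is attained at a vertex of $K$. Lemma 2.2 then gives (2) with $N=2$ whenever $S\neq\emptyset$. By (9), $N=2$ also works if $A+A^\top$ is positive definite. So a larger exponent needs both a nonconstant operator that is not strongly monotone and a function $\Psi$ that is neither convex nor concave.

## 5 Optimality of the exponents

The examples in this section encode the classical chain $u_{j+1}=u_j^2$, which also underlies lower bounds for Łojasiewicz exponents (see, e.g., [5]). The difficulty is that $K$ has only linear constraints and $\Psi$ may have only one Hessian. We obtain each link of the chain from a different face of $K$, by means of the following lemma.

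**Lemma 5.1** *Let $\Psi$ be quadratic, with quadratic part $q$. Let $K$ be the convex hull of polytopes $E_0,\dots,E_m$ such that*

$$q(y-y')<0\quad\text{whenever }y\in E_i,\ y'\in E_j,\ i\ne j.\tag{14}$$

*Then every maximizer in (1) lies in $\bigcup_jE_j$. In particular, $S\subset\bigcup_jE_j$.*

*Proof* Write $y\in K$ as a convex combination $\sum_j\lambda_jy_j$ with $y_j\in E_j$. For $\chi=\Psi+\langle F(x),\cdot\rangle$ we have

$$\chi(y)=\sum_j\lambda_j\chi(y_j)-\sum_{i<j}\lambda_i\lambda_j\,q(y_i-y_j).$$

If two of the weights are positive, then $\chi(y)>\min_j\chi(y_j)$. This proves the first claim. A solution $x$ is itself a maximizer in (1), which gives the second. □

*Example 5.1* (Quadratic $\Psi$, $n=2r$) Write $x=(u,v)\in\mathbb R^r\times\mathbb R^r$ and set

$$F(u,v)=(-v,u),\qquad\Psi(u,v)=3u_r^2+\sum_{i=1}^rv_i(1-v_i).$$

The operator is skew, hence monotone. Let $a\in\{0,\frac18\}$, with $a=0$ if $r=1$. Let $K$ be the convex hull of

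$$E_0=\Big\{(u,0)\ \Big|\ u\ge0,\ u_1\ge a,\ \sum_iu_i\le\tfrac14\Big\}$$

and of the segments $E_j=\{y_j(s)\mid0\le s\le\frac14\}$, $1\le j<r$, where

$$y_j(s)=\big(se_r,\ e_{j+1}-s(e_j+e_{j+1})\big).$$

On all these sets $0\le u_r\le\frac14$. For $j\ge1$, the coordinate $v_{j+1}$ is at least $\frac34$ on $E_j$ and is nonpositive on the other sets. So $q(y-y')\le\frac3{16}-\frac9{16}$ in (14), and Lemma 5.1 applies. Also, $\Psi(y_j(s))=s^2$.

No point $x=y_j(s)$ is a solution. Indeed, taking $y=(ae_1+\frac18e_{j+1},0)\in E_0$ in (1) gives

$$\gamma(x)\ge s^2+\frac{1-2s}8-\frac3{64}\ge\frac1{64}.$$

Now let $x=(u,0)\in E_0$. The function $\langle F(x),y\rangle+\Psi(y)$ has minimum $0$ over $y\in E_0$. At $y=y_j(s)$ it equals $u_{j+1}-s(u_j+u_{j+1})+s^2$, which is least at $s=(u_j+u_{j+1})/2\le\frac18$. Therefore

$$\gamma(u,0)=3u_r^2+\max\Big\{0,\ \max_{j<r}\Big[\tfrac14(u_j+u_{j+1})^2-u_{j+1}\Big]\Big\}.\tag{15}$$

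If this vanishes, then $u_r=0$, and successively $u_{r-1}=\dots=u_1=0$. So $S=\{0\}$ when $a=0$, and $S=\emptyset$ when $a=\frac18$.

For $a\le t\le\frac18$, put $u_j(t)=t^{2^{j-1}}$ and $x(t)=(u(t),0)\in E_0$. Since $\frac14(u_j+u_{j+1})^2\le u_j^2=u_{j+1}$ along this curve, (15) gives

$$\gamma(x(t))=3t^{2^r},\qquad\|x(t)\|\ge t.\tag{16}$$

*Example 5.2* (Quadratic $\Psi$, $n=3$) Let $K=[0,1]^3$ and

$$F(u,v,w)=(v,-u,w),\qquad\Psi(u,v,w)=v^2+v(1-w).$$

The operator is monotone, and $0\in S$. By (9), $\gamma(u,v,w)\ge w^2+\Psi(u,v,w)$, so every solution has $v=w=0$. The expression maximized in (1) is affine in $y_3$. Comparing $y_3=0$ with $y_3=1$ gives

$$\gamma(u,0,w)=w^2+(u^2/4-w)^+.$$

Hence $S=\{0\}$ and $\gamma(t,0,t^2/4)=t^4/16$ for $0\le t\le1$.

*Example 5.3* (PLQ function $\Psi$, $n=2r-1\ge3$) Let $K=[-1,1]^n$. Write $x=(u,v)\in\mathbb R^{r-1}\times\mathbb R^r$, $v'=(v_1,\dots,v_{r-1})$ and $z=(u,v_r)\in\mathbb R^r$. The operator $F(u,v)=(-v',z)$ is monotone, since $\langle F(x),x\rangle=v_r^2$.

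In $\mathbb R^r$, consider the segments $I_0=[0,e_r]$ and $I_j=[e_{j+1},e_{j+1}-e_j]$, $1\le j<r$. Let $d_j$ be the $\ell_1$-distance to $I_j$. Put $\sigma_0=0$ and $\sigma_j=1$ for $j\ge1$, and define

$$\Psi(u,v)=\|v\|^2+\min_{0\le j<r}\{3d_j(v)-\sigma_j\}.$$

A finite minimum of polyhedral convex functions $p_j$ equals $\sum_jp_j-\max_j\sum_{i\ne j}p_i$. So (c) holds.

For $\|z\|_\infty\le1$, the function $\|\cdot\|^2+\langle z,\cdot\rangle$ is $3$-Lipschitz on $[-1,1]^r$ for the $\ell_1$-norm. Thus $\|\cdot\|^2+\langle z,\cdot\rangle+3d_j-\sigma_j$ attains its minimum over this cube on $I_j$. The minimum is $-(z_r^-)^2/4$ for $j=0$, and $z_{j+1}-(z_j^+)^2/4$ for $j\ge1$. Taking $z=0$ shows that $\Psi\ge0$ on $K$ and that $\Psi(0)=0$. In general we obtain

$$\gamma(x)=v_r^2+\Psi(x)+\|v'\|_1+\max\Big\{\tfrac14(z_r^-)^2,\ \max_{j<r}\Big[\tfrac14(z_j^+)^2-z_{j+1}\Big]\Big\}.$$

So $0\in S$. Every solution has $v=0$, hence $z_r=0$, and successively $z_{r-1}\le0,\dots,z_1=u_1\le0$.

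For $0<t\le1$, define $x(t)$ by $v'=0$ and $z_j=t^{2^{j-1}}$, $1\le j\le r$. Then $\Psi(x(t))\le v_r^2$, and therefore $\gamma(x(t))\le2t^{2^r}$, while $d(x(t),S)\ge t$.

**Theorem 5.1** (Sharpness) *Let $n\ge1$. There is a solvable monotone problem in $\mathbb R^n$ satisfying (a)–(c) for which (2) fails for every $N<M_n$ and every $\kappa$. There is also one with quadratic $\Psi$ for which (2) fails for every $N<N_n$ and every $\kappa$.*

*Proof* For $n=1$, take $K=[0,1]$, $F=0$ and $\Psi(x)=x^2$. For even $n$, Example 5.1 with $a=0$ proves both statements, by (16). For odd $n\ge3$, Example 5.3 proves the first statement. The second follows from Example 5.2 if $n=3$. For odd $n\ge5$, it follows from Example 5.1 in dimension $n-1$, with $K$ replaced by $K\times\{0\}$ and the data extended trivially. □

By (1), the problem is solvable exactly when $\nu(DGEP)=0$. The next result shows that this test can require exponentially many digits of the dual value.

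**Corollary 5.1** (Small dual values) *For every even $n\ge4$ there is a monotone problem in $\mathbb R^n$, with quadratic $\Psi$, that has no solution and satisfies*

$$-3\cdot8^{-2^{n/2}}\le\nu(DGEP)<0.$$

*The coefficients of $F$ and $\Psi$ are integers of absolute value at most $3$. The polytope $K$ has fewer than $3n/2$ vertices, with coordinates in $\frac18\mathbb Z\cap[-1,1]$.*

*Proof* Take Example 5.1 with $a=\frac18$. The polytope has at most $(r+1)+2(r-1)$ vertices. Since $S=\emptyset$ and $K$ is compact, $\nu(DGEP)<0$. The lower bound is (16) with $t=\frac18$. □

## 6 Nonmonotone operators

We finally use Lemma 5.1 to show that monotonicity cannot be omitted from Theorem 4.1. We do not determine the optimal exponent in this case.

**Proposition 6.1** *For every $n\ge3$ there is a solvable problem in $\mathbb R^n$, with affine $F$ and quadratic $\Psi$, for which (2) fails for every $N<2^{n-2}$.*

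*Proof* Let $k=n-2$ and write $x=(u,\tau,\sigma)\in\mathbb R^k\times\mathbb R\times\mathbb R$. Take $\Psi(x)=\|u\|^2-\tau^2/2$ and $F(x)=(-2u,\tau,1)$. Put $E_0=[0,1]^k\times\{(0,0)\}$. For $1\le j\le k$, let $E_j$ consist of the points

$$\big(w,\ \Lambda j+w_j,\ \tfrac12\Lambda^2j^2+\Lambda jw_j-\beta_j\big),\qquad w\in[-2,2]^k.$$

Here we set $\beta_j=1$ and require $w_{j+1}=-1$ if $j<k$, and we set $\beta_k=0$. Choose $\Lambda>4+\sqrt{32k}$, so that (14) holds, and let $K$ be the convex hull of these sets.

For $x=(u,0,0)\in E_0$, the expression $\langle F(x),y-x\rangle+\Psi(y)-\Psi(x)$ is nonnegative for $y\in E_0$. On $E_j$ it equals $\|w-u\|^2-w_j^2/2-\beta_j$. This is least when $w_j=2u_j$ and $w_i=u_i$ for the other free coordinates. Hence

$$\gamma(u,0,0)=\max\Big\{u_k^2,\ \max_{j<k}\big[u_j^2-2u_{j+1}-u_{j+1}^2\big]\Big\}.$$

So $S\cap E_0=\{0\}$. By Lemma 5.1, any other solution has $\tau\ge\Lambda-2>1$. For $u_j=t^{2^{j-1}}$ with $0<t\le1$, the gap is $t^{2^k}$ and the distance to $S$ is at least $t$. □

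In fact, any system of quadratic inequalities on a simplex can occur. The idea that comparison with a distant deviation produces a quadratic inequality also appears in the irrational equilibria of mixed-integer games found by Duguet, Harks, Schmidt and Schwarz [3]. Hardness for the existential theory of the reals is known for two-player games with polynomial payoffs of higher degree [11].

**Theorem 6.1** (Realization of quadratic systems) *Let $H_1,\dots,H_m$ be rational symmetric $k\times k$ matrices, and let $\Delta$ be the standard simplex of $\mathbb R^k$. One can construct in polynomial time a linear operator $F$ and a quadratic form $\Psi$ such that, on the standard simplex $K$ of $\mathbb R^{k(m+1)}$,*

$$S=\{(u,0,\dots,0)\mid u\in\Delta,\ \langle H_ju,u\rangle\le0\text{ for }1\le j\le m\}.$$

*Consequently, deciding whether $\nu(DGEP)=0$ for such problems is hard for the existential theory of the reals.*

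*Proof* Write $x=(x_0,\dots,x_m)$ with $x_j\in\mathbb R^k$, and let $\tau_j$ be the sum of the entries of $x_j$. Put $H_0=0$, choose an integer $\rho>\max_j\|H_j\|$, and let $G_j=H_j+\rho I$. These matrices are positive definite, with norm less than $2\rho$. Define

$$\Psi(x)=\sum_{j=0}^m\langle G_jx_j,x_j\rangle+4\rho\sum_{i<j}\tau_i\tau_j,$$

$$F_0(x)=-2\rho x_0,\qquad F_j(x)=-2G_jx_0+2\rho(\tau_1+\dots+\tau_m)\mathbf 1\quad(j\ge1),$$

where $\mathbf 1$ is the vector of ones. The faces $E_j=\{x\in K\mid\tau_j=1\}$ satisfy (14).

If $x\in E_j$ with $j\ge1$, any $y\in E_0$ gives $\gamma(x)\ge2\rho-\rho>0$. If $x=(u,0,\dots,0)$ and $y\in E_j$ has $j$-th block $w$, then

$$\langle F(x),y-x\rangle+\Psi(y)-\Psi(x)=\langle G_j(w-u),w-u\rangle-\langle H_ju,u\rangle.$$

By Lemma 5.1, $\gamma(x)=\max_{0\le j\le m}\langle H_ju,u\rangle$, and the description of $S$ follows.

Schaefer [10] showed that it is hard for the existential theory of the reals to decide whether integer quadratic polynomials have a common zero in the unit ball. Replace each equation by two inequalities and add the inequality defining the ball. Enclose the ball in a rational simplex, pass to barycentric coordinates $u$, and homogenize using $\sum_iu_i=1$. The resulting system has the form above. □
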